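# ESTIMATING THE SIZE OF RANDOM BRANCH-AND-BOUND TREES FROM THEIR SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaisman and Kroese proved that stochastic enumeration (SE) approximates the size of Galton–Watson trees in polynomial time. In those trees, unlike in real search trees, the subtree of a node does not depend on the path leading to it. We study the classical random model of branch and bound. A supercritical Galton–Watson tree with bounded degrees and no leaves carries i.i.d. bounded edge costs, and a path is pruned when its cost exceeds a cutoff. For subcritical pruning, nonconstant costs and height a large enough multiple of the cutoff, a run of SE needs a budget that is a power of the tree size. We find this power exactly; it can be arbitrarily close to one. We then give an unbiased estimator that sees neither the costs nor the cutoff. Under subcritical or supercritical pruning, and for every cutoff, it is a *fully polynomial randomized approximation scheme* (FPRAS) for almost all trees. Under critical pruning this is impossible for any nonnegative estimator that explores from the root and is unbiased on all trees, even if it sees the costs.

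**Key words.** Randomized algorithms, tree size estimation, branch and bound, killed branching random walk.

**AMS subject classifications.** 68W20, 68W40, 60J80.

## 1. Introduction

Before starting a backtrack search, one would like to know how many nodes it will generate. Knuth [15] gave an unbiased estimator that follows one random path and multiplies the degrees along it. It needs only a routine that lists the children of a node, but its variance can be exponential in the height. Purdom [21] followed several paths. Chen [8] grouped the nodes into strata, using a heuristic supplied by the user. No such method is efficient on every tree, because a large subtree can be hidden below a single node [24]. General guarantees, such as the recent ones in [9], require exponential time.

The *stochastic enumeration* (SE) method of Rubinstein [22] carries a uniform sample of at most $B$ nodes from each level to the next. It is related to the algorithm of Aldous and Vazirani [4], which is efficient on trees of small imbalance. Vaisman and Kroese [25] proved that SE is an FPRAS for almost all supercritical Galton–Watson trees, provided that the size is unlikely to be far below its mean. They asked which other families of trees can be handled. They also argued that estimating the importance of a node by exploring below it is unlikely to help.

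In a Galton–Watson tree all nodes on a level are equally promising. In branch and bound they are not, since a node that has used up most of the allowed cost has a small subtree. The standard model of this effect is due to Karp and Pearl [13]; see also [19, 26]. The edges have independent random costs, and a path is cut when its cost exceeds a cutoff $U$. The resulting tree is a killed branching random walk, and the distribution of its size has been studied in detail [1, 3]. Practical predictors of search tree size have mostly been assessed by experiment [14, 16], and the version of SE in [12] needs an importance function from the user. We know of no polynomial guarantee in this model for an estimator that sees only the tree.

We assume bounded costs, bounded degrees, and at least one child per node before pruning. The pruning is *subcritical*, *critical* or *supercritical* in the sense of Definition 4.2. Our results are as follows.

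- Under subcritical or supercritical pruning, an unbiased estimator that uses only the shape of the tree is an FPRAS for almost all trees, for every cutoff (Theorem 4.3 and Corollary 4.9). In every regime, it also counts the nodes on the last level when the cutoff per level is positive and above the optimal cost per level, each by a fixed margin.
- For subcritical pruning, nonconstant costs and height a large enough multiple of $U$, a run of SE has a sharp budget threshold $|T|^{\alpha+o(1)}$, with an explicit $\alpha\in(0,1)$ (Theorem 5.1).
- Under critical pruning, with height $h$ of order $U^2$, every nonnegative estimator that explores from the root and is unbiased on all trees needs $\exp(\Omega(\sqrt h/\ln h))$ queries, even if it sees the costs (Theorem 5.2).

Our estimator resamples within strata, as do Chen's method and the weighted ensemble method [11]. Guiding a sampler by exploring ahead is also an old idea [5, 17]. The new point is that the tree supplies its own stratifier. The median depth of polynomially many probes locates the hidden cost of a node to within a logarithmic error whenever that cost matters. A logarithmic error in the cost changes the importance of the node by only a polynomial factor.

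Section 2 describes the estimator and Section 3 bounds its error on an arbitrary tree. Section 4 proves the approximation guarantee and Section 5 the two lower bounds. Section 6 lists open questions. Three technical lemmas are proved in the Appendix.

## 2. Estimating the size of a tree

Let $T$ be a rooted ordered tree of height at most $h$ in which every node has at most $b$ children. We write $T_v$ for the subtree rooted at $v$, $T^{(m)}$ for level $m$, and $Z_m=|T^{(m)}|$. A node counts as its own ancestor and descendant. An algorithm starts with the root, and a *query* to a known node returns its children. We wish to estimate $|T|=\sum_m Z_m$.

**DEFINITION 2.1 (Score).** Fix positive integers $k$ and $M$. A *probe* from a node moves repeatedly to the first child until it meets a leaf. The *score* of a node $v$ is defined as follows.

1. If $T_v$ has a leaf within distance $k$ of $v$, the score is *near*.
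2. Otherwise, if $T_v$ has fewer than $M$ nodes at distance $k$ from $v$, the score is *thin*.
3. Otherwise, start a probe from each of the first $M$ such nodes. The score is the largest level of $T$ reached by at least $M/2$ of these probes.

The nodes with a given level and a given score form a *stratum*.

---

**Algorithm 2.1:** Enumeration stratified by probe depth

**Input:** The root of $T$, the height bound $h$, and integers $k,M,B$.

**Output:** Estimators $\widehat Z_0,\dots,\widehat Z_h$ of the level sizes, and $\widehat C=\sum_m\widehat Z_m$.

1. **(Initialization):** Keep the root with weight $1$. Set $\widehat Z_0\leftarrow1$ and $m\leftarrow1$.
2. **(Expand):** The candidates are the children of the nodes kept at level $m-1$. Each inherits the weight of its parent. Let $\widehat Z_m$ be their total weight.
3. **(Stratify):** Compute the score of each candidate.
4. **(Resample):** Treat the strata independently. If a stratum has at most $B$ candidates, keep them all. Otherwise let $A$ be their total weight, and draw $B$ of them independently, with probabilities proportional to weight. Keep each drawn node, with weight $A/B$ times the number of times it was drawn.
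5. **(Advance):** If $m=h$, stop. Otherwise increase $m$ by $1$ and go to Step 2.

---

A level has at most $h+2$ strata, and a score takes at most $b^{k+1}+Mh$ queries. The algorithm therefore makes
$$O\big(h^2bB\,(b^{k+1}+Mh)\big)\tag{2.1}$$
queries. If no level up to $n$ has more than $B$ nodes, then $\widehat Z_n=Z_n$.

The SE algorithm of [25] is obtained by making each level a single stratum and drawing the $B$ nodes without replacement. All nodes that SE keeps on a level have the same weight.

## 3. Analysis

In this section $T$ is fixed, and the statements hold for both Algorithm 2.1 and SE. Let $w^-(v)$ and $w(v)$ be the weights of $v$ before and after resampling. They are zero if $v$ is not a candidate or is not kept, respectively.

**THEOREM 3.1 (Unbiased estimator).** *Every node $v$ other than the root satisfies $\mathbb E\,w^-(v)=\mathbb E\,w(v)=1$. In particular, $\mathbb E\,\widehat C=|T|$.*

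*Proof.* Resampling preserves each weight in conditional expectation, and $w^-(v)$ is the weight of the parent of $v$. Use induction on the level. □

**LEMMA 3.2 (Error bound).** *Let $\mathcal G\subseteq T^{(n)}$, and let $f(v)$ be the number of descendants of $v$ in $\mathcal G$. Let $g\ge0$ satisfy $f(v)\le g(v')$ whenever $v$ and $v'$ lie in the same stratum on one of the levels $1,\dots,n$. Then*
$$\mathbb E\,|\widehat Z_n-Z_n|\le2(Z_n-|\mathcal G|)+\sum_{m=1}^n\Big(\frac{Z_n}{B}\sum_{v\in T^{(m)}}g(v)\Big)^{1/2}.$$

*Proof.* Put $Y_m=\sum_{v\in T^{(m)}}w(v)f(v)$. Then $Y_0=|\mathcal G|$, and $\sum_{v\in T^{(m)}}w^-(v)f(v)=Y_{m-1}$ for $1\le m\le n$. So $(Y_m)$ is a martingale.

A resampled stratum of total weight $A$ contributes at most $(A/B)\sum_vw^-(v)f(v)^2$ to the conditional variance of $Y_m$, where the sum is over the stratum. This also holds for SE, since sampling without replacement has smaller variance. By hypothesis, $Af(v)\le\sum_{v'\in T^{(m)}}w^-(v')g(v')$. The conditional variance of $Y_m$ is therefore at most
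$$\frac{Y_{m-1}}B\sum_{v'\in T^{(m)}}w^-(v')g(v').$$
The Cauchy–Schwarz inequality and Theorem 3.1 now bound $\mathbb E|Y_m-Y_{m-1}|$ by the $m$th term of the stated sum.

Finally, resampling preserves the total weight. Hence $\widehat Z_n-Y_n$ is nonnegative and has mean $Z_n-|\mathcal G|$. Its mean absolute deviation is at most twice this number. □

## 4. Random branch-and-bound trees

**DEFINITION 4.1 (The model).** Let $\mathbb T$ be a Galton–Watson tree whose offspring law is supported on $\{1,\dots,b\}$ and has mean $\mu>1$. Write $\mathbb T_m$ for its level $m$. Independently of $\mathbb T$, the edges receive i.i.d. costs distributed as $X$, where $|X|\le L$ and $L>0$. Let $S(v)$ be the cost of the path from the root to $v$.

Given a cutoff $U\ge0$, the *slack* of $v$ is $x(v)=U-S(v)$. A node is *live* if all its ancestors have nonnegative slack. The tree $T$ consists of the root and the children of all live nodes on levels $0,\dots,h-1$.

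Thus a node that breaks the cutoff is generated but not expanded, and every node of $T$ has slack at least $-L$. Negative costs allow cutoffs that grow linearly with the level. For $\theta\ge0$ define
$$\psi(\theta)=\ln\mu+\ln\mathbb E\,e^{-\theta X},\qquad d(\theta)=-\psi'(\theta),\qquad s(\theta)=\psi(\theta)+\theta d(\theta).$$
The function $\psi$ is convex, $d$ and $s$ are nonincreasing, and $s(0)=\ln\mu>0$.

**DEFINITION 4.2 (Regimes).** The pruning is:

1. *subcritical* if $\psi$ takes a negative value; then $\theta_*$ is the smallest zero of $\psi$;
2. *supercritical* if $\psi$ attains a positive minimum; then $\theta_*$ is its smallest minimizer;
3. *critical* if $\psi$ attains the minimum $0$; then $\theta_*$ is its minimizer.

Write $d_*=d(\theta_*)$. In the subcritical case $d_*>0$, and in the supercritical case $d_*\le0$. In both cases $s(\theta_*)>0$.

The only laws outside these three regimes are those with $X\ge0$, $\mathbb P(X>0)>0$ and $\mu\,\mathbb P(X=0)\ge1$. The case $X\equiv0$ is supercritical and gives the trees of [25]. For a fixed offspring law, the hypothesis of [25, Theorem 4.10] also rules out childless nodes.

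Let $\gamma=\inf\{d(\theta):s(\theta)>0\}$. By the Hammersley–Kingman–Biggins theorem (see [23]), $\gamma$ is the almost sure limit of $\min_{v\in\mathbb T_n}S(v)/n$, that is, the optimal cost per level.

Given integers $N\ge\max\{h,4\}$ and $r\ge1$, we run Algorithm 2.1 with
$$M=N^r,\qquad k=r^2\lceil\ln N\rceil,\qquad B=N^{r^3}.\tag{4.1}$$
By (2.1), this takes $N^{O(r^3)}$ queries and arithmetic operations.

**THEOREM 4.3 (Approximation from the shape).** *Fix the offspring and cost laws. In each case below there is a constant $r_0$ such that the conclusion holds with probability at least $1-\delta$ over the tree and the algorithm. Here $r\ge r_0$, $h\ge1$ and $\varepsilon,\delta\in(0,\frac12]$ are arbitrary, and $N=\lceil h/(\varepsilon\delta)\rceil$.*

*(i) If the pruning is subcritical or supercritical, and $U\ge0$ is arbitrary, then $|\widehat C-|T||\le\varepsilon|T|$.*

*(ii) For any laws as in Definition 4.1, if $u>\max\{\gamma,0\}$ is fixed and $U\ge uh$, then $|\widehat Z_n-Z_n|\le\varepsilon Z_n$ for all $n\le h$.*

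*The constant $r_0$ depends only on the two laws and, in (ii), on $u$.*

The algorithm uses the laws only through the requirement $r\ge r_0$. The proof has three parts.

- Lemma 4.4 shows that the score determines the slack approximately.
- Lemma 4.5 deduces a bound on the additive error.
- Lemmas 4.6–4.8 show that the tree is large enough to make the relative error small.

Throughout, $\Theta\ge0$ is a fixed number with $s(\Theta)>0$, and
$$\Phi(x,n)=\min_{0\le\theta\le\Theta}\{\theta x+n\psi(\theta)\}.$$
Positive constants $C$ and $c$ may change from line to line. They depend on the laws, on $\Theta$ and on other fixed quantities, but never on $U,h,N,r$.

We use two standard tools [23]. Under $\mathbb P_\theta$, let $S_0=0,S_1,\dots$ be a random walk whose step law has density proportional to $e^{-\theta x}$ with respect to the law of $X$. Its mean step is $d(\theta)$. If $v_j$ is the ancestor of $v$ on level $j$, then for $F\ge0$,
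$$\mathbb E\sum_{v\in\mathbb T_n}F(S(v_1),\dots,S(v_n))=\mathbb E_\theta\big[e^{\theta S_n+n\psi(\theta)}F(S_1,\dots,S_n)\big].\tag{4.2}$$

Next, let $W^\theta_j(v)$ be the sum of $e^{-\theta(S(v')-S(v))-j\psi(\theta)}$ over the descendants $v'$ of $v$ in $\mathbb T$ at distance $j$. This is a martingale in $j$ with mean $1$. By Lemma A.1 there is $p\in(1,2]$ such that
$$\mathbb E\,(W_j^\theta)^p\le C\qquad(j\ge0,\ 0\le\theta\le\Theta).\tag{4.3}$$

Given $\theta\ge0$ and a level $n\le h$, put
$$\Lambda=e^{\theta(U+L)+n\psi(\theta)},\qquad\varphi(v)=e^{\theta(x(v)+L)+(n-m)\psi(\theta)}\quad(v\in\mathbb T_m,\ m\le n).$$
Let $Z_n(v)$ be the number of descendants of $v$ in $T^{(n)}$. Since $\varphi\ge1$ on $T^{(n)}$,
$$Z_n(v)\le\varphi(v)W^\theta_{n-m}(v),\qquad\mathbb E\sum_{v\in\mathbb T_m}\varphi(v)=\Lambda,\qquad\mathbb E\,Z_n\le\Lambda.\tag{4.4}$$

**LEMMA 4.4 (The score reveals the slack).** *There is an event $\mathcal E$, determined by $\mathbb T$ and the costs, with $\mathbb P(\mathcal E^c)\le2hb^he^{-M/(50h^2)}$, on which the following hold for all levels $m<h-k$.*

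*(a) If $v,v'\in T^{(m)}$ have the same score, and this score is neither thin nor $h$, then $|x(v)-x(v')|\le(2k+3)L$.*

*(b) If $v\in T^{(m)}$ has score $h$, then $\mathbb P_0(S_i\le x(v)+(2k+1)L)\ge2/5$ for every $i\le h-m$.*

*Proof.* For $1\le j\le h$, let $G_j=\max_{0\le i<j}S_i$ and $F_j(y)=\mathbb P_0(G_j\le y)$. We first show that
$$F_j(y+2L)-F_j(y)\ge F_j(y)(1-F_j(y))/h.\tag{4.5}$$
Take two independent step sequences, and change the first into the second one coordinate at a time. Each intermediate sequence has the same law, and each change moves $G_j$ by at most $2L$. With probability $F_j(y)(1-F_j(y))$ we start with $G_j\le y$ and end with $G_j>y$. In that case one of at most $h$ sequences has $G_j\in(y,y+2L]$. This gives (4.5).

Now condition on the shape of $\mathbb T$. Consider a node $v$ on a level $m<h-k$ with at least $M$ descendants in $\mathbb T$ at distance $k$. The first-child paths in $\mathbb T$ from the first $M$ of them are disjoint, so their costs give $M$ independent copies of the walk. Let $\widehat F_{v,j}$ be the empirical distribution function of $G_j$ over these copies.

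Let $\mathcal E$ be the event that $\sup_y|\widehat F_{v,j}(y)-F_j(y)|\le\eta:=1/(10h)$ for all such $v$ and all $j\le h$. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], each pair $(v,j)$ fails with probability at most $2e^{-2M\eta^2}$. There are at most $hb^h$ pairs.

Assume $\mathcal E$. A leaf of $T$ above level $h$ has negative slack. So a node with score *near* has slack in $[-L,kL]$, which proves (a) for that score.

Suppose that $v$ has the numerical score $m+k+j$, where necessarily $j\ge1$. Its probes follow the paths just described, and they start at nodes whose slack is within $kL$ of $x(v)$. A probe reaches level $m+k+j$ exactly when its $G_j$ is at most its starting slack. Hence
$$F_j(x(v)+kL)\ge\tfrac12-\eta.\tag{4.6}$$
If the score is $h$, then $S_i\le G_j+(k+1)L$ for all $i\le h-m$, and (b) follows.

If the score is less than $h$, fewer than half of the probes reach the next level. Since $G_{j+1}\le G_j+L$, we get
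$$F_j(x(v)-(k+1)L)\le\tfrac12+\eta.\tag{4.7}$$
Suppose that $v'$ has the same score and $x(v)>x(v')+(2k+3)L$. Put $y=x(v')+kL$. By (4.6) for $v'$ and (4.7) for $v$, both $F_j(y)$ and $F_j(y+2L)$ lie within $\eta$ of $\frac12$. Then (4.5) gives $2\eta\ge(\frac14-\eta^2)/h$, which is false. □

**LEMMA 4.5 (Additive error).** *For every $q>0$ there is $r_0$ such that, for $r\ge r_0$, $N\ge\max\{h,4\}$, $U\ge0$ and $n\le h$,*
$$\mathbb P\big(|\widehat Z_n-Z_n|>N^{-q}e^{\Phi(U,n)}\big)\le N^{-2}.$$

*Proof.* Take $\theta$ attaining $\Phi(U,n)$, so that $\Lambda\le Ce^{\Phi(U,n)}$. Call $v\in\mathbb T_m$, with $1\le m\le n$, *bad* if at least one of the following holds:

- $v$ has fewer than $M$ descendants in $\mathbb T$ at distance $k$;
- $W^\theta_{n-m}(v)>M$;
- $W^0_{n-m}(v)>M$.

By Lemma A.2, Markov's inequality and (4.1), a node is bad with probability at most $(M+a)\lambda^k+2/M\le3/M$, once $r$ is large.

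Let $\mathcal G$ consist of the nodes of $T^{(n)}$ that have no bad ancestor. The part of $\mathbb T$ below a node of $\mathbb T_m$, with its edge costs, is independent of the first $m$ levels. So (4.4), (4.3) and Hölder's inequality give
$$\mathbb E(Z_n-|\mathcal G|)\le\Lambda\sum_{m=1}^n\mathbb E\big[W^\theta_{n-m};\text{bad}\big]\le Ch\Lambda M^{-(1-1/p)}.\tag{4.8}$$

We claim that on $\mathcal E$ the hypothesis of Lemma 3.2 holds with $g=K\varphi$, where
$$K=3Mb^ke^{(2k+3)\Theta L}\le N^{Cr^2}.$$
Let $v$ and $v'$ lie in one stratum on level $m$. We may assume that $v$ is not bad, since otherwise $f(v)=0$. In particular the score is not *thin*. There are three cases.

1. $m\ge h-k$. Then $f(v)\le b^k$. Also $\varphi(v')\ge e^{-k\Theta L}$, because $\psi(\theta)\ge-\Theta L$.
2. $m<h-k$ and the score is not $h$. By (4.4) and Lemma 4.4(a),
$$f(v)\le M\varphi(v)\le Me^{(2k+3)\Theta L}\varphi(v').$$
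3. $m<h-k$ and the score is $h$. Put $y=x(v')+(2k+1)L$. Lemma 4.4(b) and Markov's inequality give
$$\tfrac25\mu^{n-m}\le\mu^{n-m}\,\mathbb P_0(S_{n-m}\le y)\le e^{\theta y+(n-m)\psi(\theta)}\le e^{2k\Theta L}\varphi(v').$$
Moreover, $f(v)\le\mu^{n-m}W^0_{n-m}(v)\le M\mu^{n-m}$.

This proves the claim. We now average Lemma 3.2 over the tree, using (4.4), (4.8) and the Cauchy–Schwarz inequality:
$$\mathbb E\big[|\widehat Z_n-Z_n|;\mathcal E\big]\le Ch\Lambda\Big(N^{-r(1-1/p)}+N^{(Cr^2-r^3)/2}\Big).$$
For large $r$, the result follows from Markov's inequality and the bound on $\mathbb P(\mathcal E^c)$. □

**LEMMA 4.6 (Growth from one node).** *There are constants $n_0$ and $C_1$ with the following property. Let $n\ge n_0$, and let the cutoff be $x\ge\max\{0,nd(\Theta)\}$. Then, with probability at least $n^{-C_1}$, level $n$ has at least $n^{-C_1}e^{\Phi(x,n)}$ live nodes.*

*Proof.* If $nd(0)\le x$, take $\theta=0$. Otherwise take $\theta\in[0,\Theta]$ with $nd(\theta)=x$. Writing $d=d(\theta)$, in both cases we have $nd\le x$ and $\theta nd=\theta x$.

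Let $H$ be the number of live nodes $v\in\mathbb T_n$ with $nd-10L\le S(v)\le nd$. Put $V=He^{-\theta x-n\psi(\theta)}$. By (4.2) and Lemma A.3, $\mathbb EV\ge cn^{-3/2}$. Also $V\le W_n^\theta$, so Hölder's inequality and (4.3) give
$$\tfrac12\mathbb EV\le\mathbb E\big[V;V\ge\tfrac12\mathbb EV\big]\le C\,\mathbb P\big(V\ge\tfrac12\mathbb EV\big)^{1-1/p}.$$
Since $\theta x+n\psi(\theta)\ge\Phi(x,n)$, the lemma follows. □

**LEMMA 4.7 (Level sizes).** *For every $N\ge4$ there is a positive integer $\ell\le C\ln N$ with the following property. Let $2\ell\le n\le h\le N$, and suppose that either*

*(a) $U-\ell L\ge n\max\{0,d(\Theta)\}$, or*

*(b) the pruning is supercritical and $\Theta=\theta_*$.*

*Then, with probability at least $1-N^{-2}$, either level $\ell$ has no live node or $Z_n\ge N^{-C}e^{\Phi(U,n)}$. In case (a) the first alternative cannot occur.*

*Proof.* Let $z=N^{C_1+1}$. We first choose $\ell=O(\ln N)$, with $\ell\ge n_0$, so that the number of live nodes on level $\ell$ lies in $[1,z]$ with probability at most $N^{-2}/2$.

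In case (a) every node of $\mathbb T_\ell$ is live, so it suffices to apply Lemma A.2 to $\mathbb T$.

In case (b) we have $d_*\le0$ and $\Phi(0,j)=j\psi(\theta_*)$, where $\psi(\theta_*)>0$. By Lemma 4.6 there is a fixed $j_0$ such that, with cutoff $0$, level $j_0$ has more than one live node in expectation. Every live node has slack at least $0$. So Lemma A.2 applies to the numbers of live nodes on levels $0,j_0,2j_0,\dots$, uniformly in $U$. We take $\ell$ to be a multiple of $j_0$.

Each live node on level $\ell$ has slack at least $x=\max\{0,U-\ell L\}$, and $x\ge(n-\ell)d(\Theta)$. By Lemma 4.6, each of these nodes independently has probability at least $N^{-C_1}$ of having $N^{-C_1}e^{\Phi(x,n-\ell)}$ or more live descendants on level $n$. If there are more than $z$ such nodes, they all fail with probability at most $e^{-N}\le N^{-2}/2$. Finally, $\Phi(x,n-\ell)\ge\Phi(U,n)-C\ell$. □

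**LEMMA 4.8 (Size under subcritical pruning).** *Let the pruning be subcritical, let $\Theta=\theta_*$, and let $N\ge\max\{h,4\}$. Then $|T|\ge N^{-C}e^{\Phi(U,h)}$ with probability at least $1-N^{-2}$.*

*Proof.* Convexity gives $\psi(\theta)\ge d_*(\theta_*-\theta)$. Hence, for every $n$,
$$\theta_*\min\{U,nd_*\}\le\Phi(U,n)\le\theta_*U.\tag{4.9}$$
Take $n=\min\{h,\lfloor\max\{0,U-\ell L\}/d_*\rfloor\}$. Then $\Phi(U,n)\ge\Phi(U,h)-C\ell$. This is trivial if $n=h$, and follows from (4.9) otherwise.

If $n\ge2\ell$, apply Lemma 4.7(a). If $n<2\ell$, then $\Phi(U,n)\le2\ell\ln\mu$, and $|T|\ge1$ suffices. □

### 4.1. FPRAS for almost all trees

*Proof of Theorem 4.3.* For (ii), choose $\Theta$ with $s(\Theta)>0$ and $d(\Theta)<u$. Since $U\ge un$, Lemma 4.7(a) applies to every level $n\ge C'\ell$, for a suitable constant $C'\ge2$. For supercritical pruning and arbitrary $U$, take $\Theta=\theta_*$, so that Lemma 4.7(b) applies to every level $n\ge2\ell$.

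In both situations the earlier levels have at most $N^C$ nodes, so they are counted exactly when $r$ is large. The same is true of the whole tree if level $\ell$ has no live node. Otherwise, combine Lemma 4.7 with Lemma 4.5 for a large enough $q$. Outside an event of probability $2hN^{-2}\le\delta$, every level has relative error at most $1/N\le\varepsilon$. This proves (ii) and the supercritical case of (i).

For subcritical pruning take $\Theta=\theta_*$. Since $\psi\ge0$ on $[0,\theta_*]$, the function $\Phi(U,n)$ is nondecreasing in $n$. By Lemmas 4.5 and 4.8, with probability at least $1-(h+1)N^{-2}\ge1-\delta$,
$$|\widehat C-|T||\le hN^{-q}e^{\Phi(U,h)}\le N^{C+1-q}|T|.$$
Take $q=C+2$. □

**COROLLARY 4.9 (FPRAS).** *Let the pruning be subcritical or supercritical. For every $h$ and $U$ there is a set of trees, of probability at least $1-1/h$, on which the following holds for all $\varepsilon\in(0,1)$. In time polynomial in $h$ and $1/\varepsilon$, Algorithm 2.1 returns $|T|$ within relative error $\varepsilon$ with probability at least $3/4$. The polynomial depends only on the two laws.*

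*Proof.* It suffices to consider $\varepsilon=2^{-j}$ with $j\ge1$. Apply Theorem 4.3 with $\delta=2^{-j}/(4h)$. By Markov's inequality, the trees on which the algorithm fails with probability above $1/4$ have probability at most $2^{-j}/h$. Now sum over $j$. □

## 5. Lower bounds

In this section $U\to\infty$, and limits of random variables are in probability over the tree and the algorithm.

### 5.1. The budget required by SE

**THEOREM 5.1 (Sharp threshold for SE).** *Let the pruning be subcritical, and let $X$ be nonconstant. Define $\theta_1\in(0,\theta_*)$ by*
$$\psi(\theta_1)=\theta_*d_*.$$
*Let $h=\lceil\kappa U\rceil$ for a fixed $\kappa\ge1/d_*$, and let $\widehat C_{\rm SE}$ be the output of SE with budget $B$. Then $U^{-1}\ln|T|\to\theta_*$, and the following hold.*

*(a) If $B=\lceil e^{\beta U}\rceil$ with $\beta>\theta_1$, then $\widehat C_{\rm SE}/|T|\to1$.*

*(b) If $B=\lceil e^{\beta U}\rceil$ with $0<\beta<\theta_1$, then $\widehat C_{\rm SE}/|T|\to0$.*

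*(c) There is $c>0$ such that, whenever $RB\le e^{cU}$, the average of $R$ independent runs divided by $|T|$ tends to $0$.*

*Proof.* The function $\psi$ is strictly convex and $0<s(\theta_*)=\theta_*d_*<\psi(0)$, so $\theta_1$ is well defined. Take $\Theta=\theta_*$ and $N=h$. By (4.4), (4.9) and Lemma 4.8, with probability tending to one,
$$U^{-C}e^{\theta_*U}\le|T|\le U^Ce^{\theta_*U}.\tag{5.1}$$

*Step 1: what SE estimates well.* Fix $\theta\in(0,\theta_*]$ and $0\le\beta'<\beta$ with $\psi(\beta')\le s(\theta)$. We show that, for $B=\lceil e^{\beta U}\rceil$, large $U$ and all $n\le h$,
$$\mathbb E|\widehat Z_n-Z_n|\le e^{\theta U+n\psi(\theta)-cU}.\tag{5.2}$$

Choose $\zeta>0$ with $(\theta+1)\zeta<\beta-\beta'$. This time, call $v\in\mathbb T_m$ bad if $S(v)<md(\theta)-\zeta U$ or $W^\theta_{n-m}(v)>e^{\zeta U}$. Let $\mathcal G$ consist of the nodes of $T^{(n)}$ without a bad ancestor. By (4.2)–(4.4) and Hoeffding's inequality [10],
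$$\mathbb E(Z_n-|\mathcal G|)\le\Lambda\sum_{m=1}^n\Big(\mathbb P_\theta\big(S_m<md(\theta)-\zeta U\big)+Ce^{-(p-1)\zeta U}\Big)\le\Lambda e^{-cU}.$$

By (4.4), every $v\in T^{(m)}$ satisfies $f(v)\le g_m:=\Lambda e^{-ms(\theta)+(\theta+1)\zeta U}$. Also $\mathbb EZ_m\le e^{\beta'(U+L)+m\psi(\beta')}$, so $g_m\mathbb EZ_m/B\le\Lambda e^{-cU}$. Lemma 3.2, with $g=g_m$ on level $m$, and the Cauchy–Schwarz inequality give (5.2).

Taking $\theta=\theta_*$ and $\beta'=\theta_1$, and using (5.1), proves (a).

*Step 2: the nodes that SE must keep.* Fix $\xi\in(0,1/d_*)$ and $\zeta>0$, and let $j=\lfloor\xi U\rfloor$. Call $v\in T^{(j)}$ *cheap* if $S(v)\le j(d_*+\zeta)$. Let $T'$ be the set of nodes of $T$ with no cheap ancestor.

By (4.2), each level $n\ge j$ contributes at most $e^{\theta_*(U+L)}\,\mathbb P_{\theta_*}(S_j>j(d_*+\zeta))$ to $\mathbb E|T'|$. For the levels $n<j$, use (4.4) with $\theta$ slightly below $\theta_*$. For such $\theta$ we have $\theta+\xi\psi(\theta)<\theta_*$, because $1-\xi d_*>0$. Together with Hoeffding's inequality, these bounds give
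$$\mathbb E|T'|\le e^{(\theta_*-c)U}.$$

A run that keeps no cheap node outputs $\sum_{v\in T'}w(v)$. By Theorem 3.1, this sum has mean $\mathbb E|T'|$, and so does its average over several runs. By Markov's inequality and (5.1), it remains to show that in (b) and (c), with probability tending to one, no cheap node is kept.

*Step 3: proof of (b).* Take $\xi=1/d(\beta)$, which is less than $1/d_*$. Since $U\ge jd(\beta)$,
$$\Phi(U,j)\ge js(\beta)\ge\beta(U-L)+j\psi(\beta).$$
Lemma 4.7(a) applies to level $j$. Also $\psi(\beta)<s(\beta)$, so (5.2) holds with $\theta=\beta$ and $\beta'$ slightly below $\beta$. Therefore $\widehat Z_j\ge U^{-C}e^{\beta U+j\psi(\beta)}$ with probability tending to one.

SE keeps at most $B$ nodes on level $j$, all of equal weight. On this event each of them has weight at least $U^{-C}e^{j\psi(\beta)}$.

Since $\beta<\theta_1$, we can choose $\zeta$ with $\theta_*(d_*+\zeta)<\psi(\beta)$. By Theorem 3.1 and (4.2), the total weight of the cheap nodes has mean at most $e^{\theta_*j(d_*+\zeta)}$. With probability tending to one, this total is smaller than the weight of a single kept node. So no cheap node is kept.

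*Step 4: proof of (c).* Take $\xi=1/(2L)$ and $\zeta=(\mathbb EX-d_*)/2>0$. No pruning occurs on the first $j$ levels, so the nodes kept on level $j$ are chosen independently of the costs. By Hoeffding's inequality, each of these at most $RB$ nodes is cheap with probability at most $e^{-c'U}$, for some $c'>0$. Take $c<c'$. □

**EXAMPLE 5.1 (The Karp–Pearl tree).** Let $\mathbb T$ be binary. Let $X=0$ with probability $(1-t)/2$ and $X=1$ otherwise, where $0<t<1$. Then
$$e^{\theta_*}=\frac{1+t}t,\qquad d_*=t,\qquad e^{-\theta_1}=\frac{e^{t\theta_*}-1+t}{1+t}.$$
The threshold budget is $|T|^{\alpha+o(1)}$ with $\alpha=\theta_1/\theta_*$. For $t=1/2$ we get $\alpha\approx0.179$.

As $t\to0$ we have $e^{-\theta_1}\sim t\ln(1/t)$, so $\alpha\to1$. SE then needs almost the same exponent as a full traversal. For each fixed $t$ and accuracy, Algorithm 2.1 makes only $(\ln|T|)^{O(1)}$ queries.

**REMARK 5.1.** In Step 4 the first $2j$ levels are also unpruned. The same proof therefore applies to Algorithm 2.1 with any score computed from the shape of the next $j$ levels, provided that at most $e^{cU}$ nodes are kept on level $j$. This supports the doubts in [25] about short lookahead. The probes of Definition 2.1 succeed because they go all the way to a leaf.

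### 5.2. Critical pruning

The next proof uses rare stretches of unusually low cost, which an algorithm cannot foresee. Arguments of this kind appear in the lower bounds for finding near-optimal paths in [2, 20].

**THEOREM 5.2 (Hardness at criticality).** *Let the pruning be critical. There are constants $\kappa,c>0$ such that the following holds with $h=\lceil\kappa U^2\rceil$. Consider a randomized algorithm that explores from the root and makes at most $Q=e^{cU/\ln U}$ queries. It may know the laws, $U$, and the costs of all edges it has seen. Suppose that on every finite tree with edge costs its output $\widehat C$ is nonnegative and has mean at most the size of that tree. Then*
$$\mathbb P(\widehat C\le|T|/U)\to1.$$

*Proof.* Write $\theta=\theta_*$. Here $\theta>0$ and $\psi(\theta)=0$. Under $\mathbb P_\theta$ the steps have mean $0$ and variance $\sigma^2>0$.

*Step 1: the tree is large.* Let $x\in[U/2,U]$. Let $H$ count the nodes of $\mathbb T$, on levels at most $h/2$, whose cost is at least $x$ and whose proper ancestors all have cost in $[0,x)$. Let $\tau$ be the exit time of the walk from $[0,x)$, and let $\pi=\mathbb P_\theta(S_\tau\ge x)$.

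A negative first step causes an exit. Optional stopping therefore gives
$$\pi x\le L,\qquad\pi(x+L)\ge\mathbb E_\theta\max\{-S_1,0\}>0,\qquad\sigma^2\mathbb E_\theta\tau=\mathbb E_\theta S_\tau^2\le CU.$$
For a large constant $\kappa$, Markov's inequality gives $\mathbb P_\theta(\tau>h/2)\le\pi/2$. By (4.2), $\mathbb EH\ge ce^{\theta x}/U$.

No counted node is an ancestor of another. So two distinct counted nodes descend from different children of a node $v$ with $S(v)\ge0$. Given the path to such a child, the expected number of counted nodes descending from it is at most $he^{\theta(x+2L-S(v))}$, by (4.2). The subtrees of different children are independent, so
$$\mathbb E[H(H-1)]\le Ch^2e^{2\theta x}\sum_{m<h}\mathbb E\sum_{v\in\mathbb T_m,\ S(v)\ge0}e^{-2\theta S(v)}\le Ch^3e^{2\theta x}.$$
The Paley–Zygmund inequality now gives $\mathbb P(H\ge U^{-2}e^{\theta x})\ge U^{-C}$.

Apply this independently below each node of $\mathbb T_\ell$, with $x=U-\ell L$ and $\ell$ a large multiple of $\ln U$. By Lemma A.2, there are at least $U^{C+1}$ such nodes with probability tending to one. Hence, for a constant $C_2$,
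$$\mathbb P\big(|T|\ge U^{-C_2}e^{\theta U}\big)\to1.\tag{5.3}$$

*Step 2: most of the tree lies below a fall in cost.* Let $D=c_1U/\ln U$, where $c_1>0$ is chosen below. Call $v$ a *fall* if $S(v)\le S(v')-D$ for some ancestor $v'$. Obtain $T'$ from $T$ by deleting all proper descendants of falls.

Divide the walk into phases, each ending when the walk has moved by at least $D$ from its position at the start of the phase. For $D\ge L$, optional stopping shows that a phase ends upward with probability at most $2/3$. A phase gains less than $2D$, and a downward phase ends in a fall. To exceed $U/2$ without an earlier fall, the walk must therefore begin with $\lfloor U/(4D)\rfloor$ upward phases. By (4.2),
$$\mathbb E|T'|\le(h+1)\Big(e^{\theta U/2}+e^{\theta(U+L)}(2/3)^{\lfloor U/(4D)\rfloor}\Big)\le U^{-C_2-2}e^{\theta U}\tag{5.4}$$
for large $U$, provided that $c_1$ is small.

*Step 3: the algorithm sees no fall.* When a node $v'$ is first revealed, the part of $\mathbb T$ below it is independent of everything seen so far. If some descendant of $v'$ has cost at most $S(v')-D$, then $\sup_jW^\theta_j(v')\ge e^{\theta D}$. By the maximal inequality for nonnegative martingales, this has probability at most $e^{-\theta D}$.

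At most $bQ+1$ nodes are revealed, and every ancestor of a revealed node is revealed. So a fall is revealed with probability at most $(bQ+1)e^{-\theta D}$. This tends to $0$ if $c<\theta c_1$.

Run the algorithm on $T$ and on $T'$ with the same random bits. The outputs agree unless a fall is revealed. The output on $T'$ has mean at most $\mathbb E|T'|$. The theorem now follows from (5.3), (5.4) and Markov's inequality. □

## 6. Concluding remarks

Within the three regimes of Definition 4.2, criticality decides whether a nonnegative estimator that is unbiased on all trees can be efficient for every cutoff and height. Away from criticality the shape of the tree is enough. At criticality even the costs are not. In the subcritical setting of Theorem 5.1, stratifying by probe depth reduces the work of SE from a power of the tree size to a power of its logarithm.

The degree of our polynomial is large and depends on the laws, and we make no claim about practical performance with the parameters (4.1). Nonnegative costs with $\mathbb P(X>0)>0$ and $\mu\,\mathbb P(X=0)\ge1$ are covered only for cutoffs at least proportional to the height, by Theorem 4.3(ii). Unbounded costs, dead ends not caused by the cutoff, and several simultaneous cutoffs remain open. In the last case a probe detects only the first constraint that it violates, so a richer score appears to be needed.

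## Appendix

The first lemma is a form of a theorem of Biggins [7]. We include the proof to make the uniformity in $\theta$ explicit.

**LEMMA A.1 (Moments).** *If $s(\Theta)>0$, then (4.3) holds for some $p\in(1,2]$.*

*Proof.* Since $\psi''\le L^2$, for $0\le\theta\le\Theta$ we have
$$\psi(p\theta)-p\psi(\theta)\le-(p-1)s(\Theta)+\tfrac12(p-1)^2\Theta^2L^2.$$
Choose $p$ so that the right side equals $-c<0$.

Given the first $j$ levels, $W^\theta_{j+1}-W^\theta_j$ is the sum over $v\in\mathbb T_j$ of the independent centered variables $e^{-\theta S(v)-j\psi(\theta)}(W^\theta_1(v)-1)$. Here $W^\theta_1\le be^{2\Theta L}$. For independent centered variables and $1\le p\le2$, the von Bahr–Esseen inequality [6] states that $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$. Hence
$$\mathbb E|W^\theta_{j+1}-W^\theta_j|^p\le Ce^{j(\psi(p\theta)-p\psi(\theta))}\le Ce^{-cj}.$$
Now sum the $L^p$ norms. □

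**LEMMA A.2 (Slow growth is unlikely).** *Let $R_0=1,R_1,\dots$ be nonnegative integer random variables, with $0$ absorbing. Suppose that, given the past, $R_{j+1}$ stochastically dominates a sum of $R_j$ independent copies of a fixed nonnegative variable with mean $\nu>1$ and finite variance $\sigma^2$. Then there are $a\ge1$ and $\lambda<1$, depending only on $\nu$ and $\sigma^2$, such that*
$$\mathbb P(1\le R_j\le z)\le(z+a)\lambda^j.$$

*Proof.* Choose $a\ge1$ with $\sigma^2/a\le(\nu-1)/2$. Let $Y$ be a sum of $i\ge1$ copies, and put $y=\nu i+a$. We have the identity
$$\frac1{Y+a}=\frac1y-\frac{Y-\nu i}{y^2}+\frac{(Y-\nu i)^2}{y^2(Y+a)}.$$
It follows that
$$(i+a)\,\mathbb E\frac1{Y+a}\le\frac{i+a+\sigma^2i/a}{\nu i+a}\le1-\frac{\nu-1}{2(\nu+a)}=:\lambda.$$
By induction, $\mathbb E[(R_j+a)^{-1};R_j\ge1]\le\lambda^j$. Apply Markov's inequality. □

**LEMMA A.3 (A walk that ends near its mean).** *There is $n_0$ such that, for $n\ge n_0$, $\theta\in[0,\Theta]$ and $d=d(\theta)$,*
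$$\mathbb P_\theta\Big(nd-10L\le S_n\le nd,\ \max_{j\le n}S_j\le\max\{0,nd\}\Big)\ge\tfrac25n^{-3/2}.$$

*Proof.* The claim is trivial if $X$ is constant. Otherwise the step variance $\sigma^2=\psi''(\theta)$ is at most $L^2$ and is bounded away from $0$ on $[0,\Theta]$. Choose $n_0$ so that $\sigma\sqrt{n_0}\ge10L$ throughout this interval.

The third absolute central moment of a step is at most $2L\sigma^2$. By the Berry–Esseen theorem, with constant $1/2$, the distribution function of $S_n$ is within $L/(\sigma\sqrt n)$ of its normal approximation. The standard normal density exceeds $0.24$ on $[-1,0]$. Hence
$$\mathbb P_\theta(nd-10L\le S_n\le nd)\ge\frac{2.4L-2L}{\sigma\sqrt n}\ge\frac2{5\sqrt n}.$$

Every step sequence has a cyclic shift with $S_j\le jS_n/n$ for all $j$: start just after a maximum of $S_j-jS_n/n$. Cyclic shifts preserve both $S_n$ and the law of the sequence. So imposing this condition reduces the probability by a factor of at most $n$. □
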